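\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\Max}{\mathrm{Max}_{\ell_2}}
\newcommand{\Sum}{\mathrm{Sum}}
\newcommand{\Cnt}{\mathrm{Cnt}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\eps}{\varepsilon}

\title{Almost Optimal Cover Traffic for Sparse Vector Aggregation\\ in the Shuffle Model of Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In sparse vector aggregation, each of $n$ users holds a vector $x_i\in\{0,1\}^d$, and the goal is to estimate $\sum_i x_i$. Dong, Luo, Fanti, Shi and Yi gave a one-round shuffle protocol with $\ell_\infty$ error $\tilde O(\max_i\|x_i\|_2)$, in which user $i$ sends $\|x_i\|_1+1+\tilde O(d^{1.5}/n)$ messages. The last term is paid even by users who hold nothing. We ask how much such idle users must send, and show that the answer is about $\min\{d/n,n\}$. Every one-round protocol with this error sends $\tilde\Omega(\min\{d,n^2\})$ messages in total on \emph{every} dataset, including the all-zero one, however long its messages are and however much it sends on other datasets. Conversely, for any fixed $\gamma>0$, we achieve this error with $\tilde O(\|x_i\|_1+\min\{d,n^2\}^{1+\gamma}/n)$ expected messages from user $i$. For $d\ge n^2$ we determine the whole tradeoff: allowing $\rho\le\sqrt n$ times more error brings the total idle traffic to $\tilde\Theta(n^2/\rho^4)$. A second round removes the obstacle, and reduces the traffic on sparse datasets from about $n^2$ to about $n^{1+\gamma}$.
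\end{abstract}

\section{Introduction}

In the \textit{shuffle model} \cite{BEM,CSU,EFM} of \textit{differential privacy} (DP), every user turns its data into a collection of messages, and an untrusted analyzer receives all the messages with their origins erased. Anonymity protects a user only if the messages of the others provide somewhere to hide. Accurate protocols therefore ask users to send \emph{cover traffic}, that is, messages whose only purpose is to conceal somebody else's data. For summing scalars, $o(1)$ cover messages per user are enough to match the accuracy of a trusted curator \cite{GKM}.

We consider \textit{sparse vector aggregation}, also known as frequency estimation under user-level DP. User $i\in[n]$ holds a set of items, written as $x_i\in\{0,1\}^d$. Given $D=(x_1,\dots,x_n)$, the analyzer should estimate $\Sum(D):=\sum_ix_i$ with small $\ell_\infty$ error. Dong, Luo, Fanti, Shi and Yi \cite{DLF} showed how to choose a clipping threshold and compute the clipped sum in a single round. Their error is $\tilde O(\Max(D))$, where $\Max(D):=\max_i\|x_i\|_2$,\footnote{In this section, $\eps$ and the success probability are constants and $\delta\le n^{-2}$. Throughout, $\gamma\in(0,1]$ is an arbitrary constant, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide polynomials in $\log(nd/(\eps\delta))$, whose degree may depend on $\gamma$.} and the expected number of messages from user $i$ is
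\begin{equation}\label{eq:dlf}
\|x_i\|_1+1+\tilde O(d^{1.5}/n).
\end{equation}
They left open whether the last term can be reduced.

\textbf{Idle Users.~}
The last term of \eqref{eq:dlf} is cover traffic, and it does not shrink with the data. If every user holds a handful of items out of $d=n^2$, then every user sends about $n^2$ messages, all to protect a user with a very large set who happens to be absent. In one round, nobody can know that this user is absent.

It is not clear that much cover is needed for this. Even a dense vector can be contributed at central accuracy with $\tilde O(n)$ messages \cite{CSOK,AFN}, and DP protects one user at a time. So one might hope that $\tilde O(n)$ cover messages in total, or $\tilde O(1)$ per user, would do. When many users have large sets, they could supply any further cover themselves. Existing lower bounds limit the number of messages on the \emph{worst} input, and do not rule this out.

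\textbf{Problem Statement.~}
If a one-round shuffle-DP protocol has error $\tilde O(\Max(D))$ on all datasets, how few messages can it send on its \emph{best} dataset? In particular, how much must a user with $x_i=0$ send?

\subsection{Our results}

We answer this question up to an arbitrarily small polynomial factor, and up to logarithmic factors when $d\ge n^2$. Let the \emph{traffic} $T(D)$ be the expected total number of messages sent on $D$. We allow a public bound $\|x_i\|_1\le S$, where $S=d$ is the setting of \cite{DLF}. The answer is governed by
\[B^*:=\min\{d,\ n\sqrt S,\ n^2\}.\]

\begin{table}[ht]
\centering
\renewcommand\arraystretch{1.3}
\begin{tabular}{c|c|c|c}
\hline
\multicolumn{2}{c|}{Result} & Rounds & Expected messages per user\\
\hline\hline
Prior work & \cite{DLF} & 1 & $\|x_i\|_1+1+\tilde O(d^{1.5}/n)$\\
\hline
Our lower bound & Theorem~\ref{th:lower} & 1 & $\tilde\Omega(\min\{d,n^2\}/n)$ on every dataset\\
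\hline
 & Theorem~\ref{th:curve} & 1 & $\tilde O(\|x_i\|_1+\min\{d,n^2\}^{1+\gamma}/n)$\\
Our protocols & Theorem~\ref{th:sign} & 1 & $\tilde O(n)$\\
 & Corollary~\ref{cor:two} & 2 & $\tilde O(\|x_i\|_1+(1+n\Max(D))^{1+\gamma}/n)$\\
\hline
\end{tabular}
\caption{Communication for $\ell_\infty$ error $\tilde O(\Max(D))$ with $S=d$. The lower bound is on the average over the users, up to an additive $1/n$.}
\label{tab:results}
\end{table}

\subsubsection{Contributions}
Table~\ref{tab:results} lists our four results.

\textbf{(1) A lower bound on every dataset.}
In Section~\ref{sec:lower} we prove that $T(D)+1=\tilde\Omega(B^*)$ for every $D$. The protocol may use public coins, different randomizers for different users, and messages of any length. It need not be unbiased or tolerate dropouts. The proof rests on the observation that $T$ cover messages can destroy only $O(T\log n)$ bits. Hence one cheap dataset forces every small group of users to be nearly private \emph{without} cover, whatever the group holds. The whole population is a union of such groups, and then reveals too little to be accurate.

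\smallskip\textbf{(2) An almost matching protocol.}
In Section~\ref{sec:curve} we give a protocol in which user $i$ sends $\tilde O(\|x_i\|_1+(B^*)^{1+\gamma}/n)$ short messages. Its error bound is at least as good as that of \cite{DLF}. Each item is encoded along a random low-degree curve, so that no single message names it, and the same cover serves all items. Unlike in \eqref{eq:dlf}, the term $\|x_i\|_1$ carries a polylogarithmic factor.

\smallskip\textbf{(3) The tradeoff in high dimensions.}
Let $S=d\ge n^2$ and $1\le\rho\le\sqrt n$. In Section~\ref{sec:sign} we show that the least traffic on the all-zero dataset compatible with error $\tilde O(\rho\Max(D))$ is $\tilde\Theta(n^2/\rho^4)$. For $\rho=1$, the best possible last term in \eqref{eq:dlf} is thus $\tilde\Theta(n)$. In this regime idle users must send about as much as users with dense vectors need to.

\smallskip\textbf{(4) A separation between one and two rounds.}
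For scalar sums, \cite{DLF} showed that merging the two rounds of clipping costs essentially nothing. In Section~\ref{sec:two} we show that for sparse vectors it can cost a factor of $n^{1-\gamma}$ in communication, even when every user holds an item.

\section{Related Work}

Cover traffic was formalized as a \textit{privacy blanket} in \cite{BBGNa}. It can be made a lower-order term for scalar sums \cite{GKM,DLF} and for frequency estimation with one item per user \cite{LWY}. Sparse vectors have also been studied under local DP \cite{ZWC}, where the error is about $\sqrt n$ times larger, with two non-colluding servers \cite{AFK}, and without privacy \cite{YF}. Any central mechanism can be realized in the shuffle model \cite{BEGI}, so the questions here are about communication. The best bound we know for our problem that adapts to $\|x_i\|_1$ is \eqref{eq:dlf}.

The closest lower bound is that of Asi et al.~\cite{AFN}. They show that unbiased protocols for summing unit vectors with optimal $\ell_2$ error need $\Omega(\min\{d,\eps^2n\}/\log n)$ messages per user, when all users send the same number. Their proof, like those of \cite{BHNS,CGKM}, guesses which messages came from one user. A bound of this kind, combined with privacy of the message count, can force at most $\min\{d,n\}$ messages in total on the all-zero dataset. We instead guess the \emph{cover} around a group of users, whose size we optimize, and this reaches $\min\{d,n^2\}$. Lemma~\ref{lm:info} combines known tools: the fingerprinting and score arguments of \cite{BUV,CWZ}, in their Fisher information form \cite{CCV}, and the log-Sobolev passage to mutual information \cite{ALPC}.

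Hiding a point on a random curve is classical \cite{BF}, and curves and related encodings have been combined with anonymity for private information retrieval \cite{IKOS,IKLM,GIK}. Section~\ref{sec:curve} uses this idea for writing in place of reading. It also uses split-and-mix \cite{IKOS}, the count-median sketch \cite{CM}, self-selected noise contributors \cite{SCR}, and P\'olya noise \cite{BBGNb}. The protocol of Section~\ref{sec:sign} adapts the many-weak-reports approach of \cite{CSOK}. We include it to show that our lower bound has the right dependence on the error.

\section{Preliminaries}

We assume $n\ge2$, $S\in[d]$, $0<\eps\le1$ and $0<\delta\le n^{-2}$. Inputs lie in $\mathcal X_S=\{x\in\{0,1\}^d:\|x\|_1\le S\}$, and $\mathbf 0$ is the all-zero dataset. We write $\log$ for the binary logarithm and measure information in nats. The letter $C$ denotes a sufficiently large absolute constant.

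\subsection{Differential Privacy}

Two random variables are \emph{$(\eps,\delta)$-close} if the probability of any event under either one is at most $e^\eps$ times its probability under the other, plus $\delta$. A mechanism is $(\eps,\delta)$-DP if its outputs on any two datasets that differ in one entry are $(\eps,\delta)$-close.

\begin{definition}[One-round protocol]
Given public coins $\omega$, user $i$ uses independent private coins to produce a finite multiset $\mathcal R_i(x_i,\omega)$ of messages. Messages and public coins are finite bit strings. The analyzer sees $\omega$ and the multiset union $\biguplus_i\mathcal R_i(x_i,\omega)$, and the protocol is $(\eps,\delta)$-DP if this view is. Its traffic is $T(D)=\sum_i\E|\mathcal R_i(x_i,\omega)|$. It has \emph{ratio} $\rho\ge1$ if, on every $D\in\mathcal X_S^n$, its $\ell_\infty$ error is at most $\rho\Max(D)/\eps$ with probability at least $2/3$.
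\end{definition}

We use post-processing and basic composition freely, together with the following facts.

\begin{lemma}[\cite{DR}, {\cite[Lemma 1.2]{BBGNb}}]\label{lm:dp}
(1) For $\eps_0\le1$ and $\delta'>0$, the composition of $k$ mechanisms that are $(\eps_0,\delta_0)$-DP is $(\eps_0\sqrt{2k\ln(1/\delta')}+2k\eps_0^2,\ k\delta_0+\delta')$-DP. (2) A mechanism that is within total variation distance $\eta$ of an $(\eps,\delta)$-DP mechanism on every input is $(\eps,\delta+(1+e^\eps)\eta)$-DP.
\end{lemma}

\subsection{Summation in Shuffle-DP}

The discrete Laplace distribution of scale $b$ has mass proportional to $e^{-|k|/b}$ at $k\in\mathbb Z$. Adding it to an integer query of sensitivity $u$ gives $(u/b,0)$-DP. Let $\mathrm{NB}(r,b)$ be the P\'olya (negative binomial) distribution with shape $r$ and parameter $e^{-1/b}$. Its mean is at most $rb$, and shapes add under independent sums. The difference of two independent $\mathrm{NB}(1,b)$ variables is discrete Laplace of scale $b$.

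\begin{lemma}[Split-and-mix \cite{IKOS}, {\cite[Section 2]{BBGNb}}]\label{lm:ikos}
Split each of $k$ values in $\mathbb Z_p$ into $t\ge2+5\lceil\log p\rceil+\lceil2\sigma+2\log k\rceil$ uniformly random additive shares. For any two lists of $k$ values with the same sum, the multisets of all shares are within total variation distance $2^{-\sigma}$.
\end{lemma}

\subsection{Sparsity Partitioning}

Following \cite{DLF}, we say that $x$ is in \emph{class} $j\ge0$ if $2^{j-1}<\|x\|_1\le2^j$, and we treat the classes separately. Let $f^j$ be the sum of the vectors of $D$ in class $j$, and let $J=\lceil\log\min\{S,n^2\}\rceil$. We use the following variant of their selection rule.

\begin{lemma}\label{lm:part}
Let $\Delta\ge1$, and suppose that $\|\tilde f^j-f^j\|_\infty\le2^{j/2}\Delta$ for $j=0,\dots,J$. Then the sum of those $\tilde f^j$ with $\|\tilde f^j\|_\infty>2^{j/2}\Delta$ is within $11\Delta\Max(D)$ of $\Sum(D)$ in $\ell_\infty$.
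\end{lemma}

\begin{proof}
An empty class is discarded and causes no error. A nonempty class $j\le J$ causes error at most $2\cdot2^{j/2}\Delta$, whether or not it is kept, and satisfies $2^{j/2}<\sqrt2\,\Max(D)$. These errors sum to at most $10\Delta\Max(D)$. The classes above $J$ contribute at most $n$ to any coordinate, and if one of them is nonempty then $\Max(D)>n$.
\end{proof}

\section{A Lower Bound on Every Dataset}\label{sec:lower}

Fix a protocol and a dataset $D$ with traffic $T$. We draw a parameter $\theta$ and give the users new inputs that depend on it, in such a way that an accurate sum reveals much of $\theta$. We then bound the information about $\theta$ in the messages of a group of $h$ users. The bound has a term quadratic in $h$, which is what DP permits, and a term $O(T\log n)$, which is what the cover can conceal. Summed over about $n/h$ groups, the first term is too small to explain the accuracy if $h$ is small enough, so the second must be large.

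\subsection{The Hard Distribution}

Let $g,s$ be positive integers with $s\le S$ and $gs\le d$. Divide the first $gs$ coordinates into $g$ blocks of size $s$, and let $\theta$ be uniform in $[1/4,3/4]^{gs}$. A sample $X\sim P_\theta$ consists of a uniformly random block and a vector $x\in\mathcal X_S$. The entries $x^k$ in that block are independent $\mathrm{Bernoulli}(\theta_k)$ variables, and the other entries are zero. A user who is given $X$ runs its randomizer on $x$.

\begin{lemma}\label{lm:info}
Let $M$ be the output of an $(\eps,\delta)$-DP mechanism with countable range on $h$ independent samples $X_1,\dots,X_h$ from $P_\theta$. Then $I(\theta;M)\le h^2(\eps^2/g+2s\delta)$.
\end{lemma}

\begin{proof}
Fix $\theta$ and let $\xi_i=\nabla_\theta\ln P_\theta(X_i)$. Its entries are $(x_i^k-\theta_k)/(\theta_k(1-\theta_k))$ in the block of $X_i$ and zero elsewhere. So $\E\xi_i=0$, $\|\xi_i\|_2\le4\sqrt s$, and the covariance of $\xi_i$ is diagonal with entries at most $16/(3g)$.

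Put $u_i(z)=\E[\xi_i\mid M=z]$ and $v_i=\E\|u_i(M)\|_2^2$. Let $M'$ be the output when $X_i$ is replaced by a fresh sample. Then $M'$ has the law of $M$ and is independent of $X_i$, and the pairs $(X_i,M)$ and $(X_i,M')$ are $(\eps,\delta)$-close. The variables $F=\langle\xi_i,u_i(M)\rangle$ and $F'=\langle\xi_i,u_i(M')\rangle$ lie in $[-16s,16s]$, and
\[\E F=v_i,\qquad \E F'=0,\qquad \E|F'|\le\sqrt{16v_i/(3g)}.\]
Integrating the tails of their positive and negative parts gives $\E F_+\le e^\eps\E F'_++16s\delta$ and $\E F_-\ge e^{-\eps}\E F'_--16s\delta$. Since $\E F'_+=\E F'_-=\E|F'|/2$ and $\sinh\eps\le1.2\eps$,
\[v_i\le1.2\eps\sqrt{16v_i/(3g)}+32s\delta\le v_i/2+4\eps^2/g+32s\delta.\]
Thus $v_i\le8\eps^2/g+64s\delta$. Let $p_\theta(z)=\Pr[M=z\mid\theta]$. This is a polynomial in $\theta$ that is either positive on the cube or identically zero, and $\nabla\ln p_\theta(z)=\sum_iu_i(z)$. By the triangle inequality in $L^2$,
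\begin{equation}\label{eq:fisher}
\sum_z\frac{\|\nabla p_\theta(z)\|_2^2}{p_\theta(z)}\le h^2(8\eps^2/g+64s\delta).
\end{equation}

Write $\mathrm{Ent}(\phi)=\E[\phi\ln\phi]-\E\phi\ln\E\phi$. The log-Sobolev inequality \cite{Gro} states that $\mathrm{Ent}(\phi)\le\frac12\E[\|\nabla\phi\|_2^2/\phi]$ for smooth positive $\phi$ under a standard Gaussian in any dimension. Our $\theta$ is the image of a standard Gaussian under the coordinatewise map $1/4+\Psi/2$, where $\Psi$ is the normal distribution function. This map is $(8\pi)^{-1/2}$-Lipschitz, so the inequality holds for $\theta$ with constant $1/(16\pi)$. Apply it to each term of $I(\theta;M)=\sum_z\mathrm{Ent}(\theta\mapsto p_\theta(z))$ and use \eqref{eq:fisher}.
\end{proof}

\subsection{Removing the Cover}

The next lemma is the only place where $D$ is used.

\begin{lemma}\label{lm:remove}
Suppose that an $(\eps,\delta)$-DP protocol has traffic $T\le n^2$ on some dataset $D$, and that $gs\le\eps^2n^2$. Give independent samples from $P_\theta$ to a set $G$ of at most $h$ users, where $h\le n$, and let $W$ be the union of their messages. Then, for an absolute constant $C_1$,
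\[I(\theta;W\mid\omega)\le4h^2\eps^2/g+C_1(T+1)\ln n.\]
\end{lemma}

\begin{proof}
Let the users outside $G$ hold their inputs from $D$. Let $Z$ be the union of their messages, so that $\E|Z|\le T$, and put $V=W\uplus Z$. As $\omega$ is independent of $\theta$,
\begin{equation}\label{eq:chain}
I(\theta;W\mid\omega)\le I(\theta;V,\omega)+I(\theta;W\mid V,\omega).
\end{equation}
The pair $(V,\omega)$ is the analyzer's view in an execution with all $n$ users. By Lemma~\ref{lm:info}, the first term is at most $h^2(\eps^2/g+2s\delta)$.

Next we show that $V$ is rarely large. Replace entry $i$ of $D$ by any $x\in\mathcal X_S$. The resulting view contains at least $|\mathcal R_i(x,\omega)|$ messages, so DP and Markov's inequality give
\[\Pr\big[|\mathcal R_i(x,\omega)|>n^7\big]\le eT/n^7+\delta.\]
Also $\Pr[|Z|>n^7]\le T/n^7$. With $L=(n+1)n^7$, a union bound gives $\Pr[|V|>L]\le h\delta+4n^{-4}$.

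We now bound the second term of \eqref{eq:chain} for each value of $(V,\omega)$. If $|V|\le L$, sort $V$ and describe $Z$ by its positions, followed by an end symbol. This is a prefix code over $L+1$ symbols, and it determines $W$. So the conditional entropy of $W$ is at most $(\E[|Z|\mid V,\omega]+1)\ln(L+1)$. If $|V|>L$, note that $(W,V,\omega)$ depends on $\theta$ only through the samples. These take at most $(g2^s)^h$ values, so the conditional information is at most $h(s+\ln g)\le hgs\le n^3$. Averaging,
\[I(\theta;W\mid V,\omega)\le(T+1)\ln(L+1)+h^2\delta(s+\ln g)+4/n.\]
Finally, $\delta\le n^{-2}$ and $gs\le\eps^2n^2$ imply $s\delta\le\eps^2/g$ and $h^2\delta\ln g\le2\ln n$.
\end{proof}

\subsection{Adding Up the Groups}

\begin{theorem}\label{th:lower}
There is an absolute constant $c>0$ such that every one-round $(\eps,\delta)$-DP protocol with ratio $\rho$ satisfies, for every $D\in\mathcal X_S^n$,
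\[T(D)+1\ \ge\ \frac{c}{\rho^2\ln n}\cdot\min\Big\{d,\ \frac{\eps n\sqrt S}{\rho},\ \frac{\eps^2n^2}{\rho^2}\Big\}.\]
\end{theorem}

\begin{proof}
Let $T=T(D)$, $C_0=2400$ and $a=\eps n/(C_0\rho)$. For small $c$, the claim is trivial if $T>n^2$ or $a<1$. Otherwise set
\[s=\min\{S,\lfloor a^2\rfloor\},\qquad g=\big\lfloor\min\{d/s,\ a/\sqrt s\}\big\rfloor\ge1.\]
Then $\frac13\min\{d,a\sqrt S,a^2\}\le gs\le\min\{d,a^2\}$. So Lemma~\ref{lm:remove} applies, and it suffices to prove
\begin{equation}\label{eq:goal}
(T+1)\ln n=\Omega(gs/\rho^2).
\end{equation}
Let $\alpha=\rho\sqrt s/\eps\ge1$ and $n'=\lceil C_0g\alpha\rceil$. Since $g\sqrt s\le a$, we have $n'\le n$. Run the protocol with independent samples from $P_\theta$ for the first $n'$ users and zeros for the others. Let $\hat\theta$ be $g/n'$ times the first $gs$ coordinates of the output.

We first show that $\hat\theta$ is informative. Given $\theta$, coordinate $k$ of the true sum is $\mathrm{Bin}(n',\theta_k/g)$. After scaling by $g/n'$, it has mean $\theta_k$ and variance at most $g/n'\le1/C_0$. By Chebyshev's inequality, it is within $1/20$ of $\theta_k$ with probability at least $5/6$. With probability at least $2/3$, the scaled error of the protocol is at most $g\alpha/n'\le1/C_0$. Hence $|\hat\theta_k-\theta_k|\le1/16$ with probability at least $1/2$. If $\hat\theta_k$ and $\theta_k$ were independent, this probability would be at most $1/4$. Data processing for relative entropy gives $I(\theta_k;\hat\theta_k)\ge\frac12\ln\frac43\ge\frac17$. As the $\theta_k$ are independent,
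\begin{equation}\label{eq:much}
I(\theta;\hat\theta)\ge gs/7.
\end{equation}

Now take an integer $h\in[n']$ and divide the first $n'$ users into at most $2n'/h$ groups of size at most $h$. Let $W_1,W_2,\dots$ be the unions of the messages of each group. Given $\omega$, the remaining users' messages are independent of $(\theta,W_1,W_2,\dots)$. Given $(\theta,\omega)$, the $W_r$ are independent of each other. Therefore
\[I(\theta;\hat\theta)\le I(\theta;W_1,W_2,\ldots\mid\omega)\le\sum_rI(\theta;W_r\mid\omega).\]
Together with \eqref{eq:much} and Lemma~\ref{lm:remove}, this yields
\begin{equation}\label{eq:main}
\frac{gs}{7}\le\frac{8n'h\eps^2}{g}+\frac{2n'}{h}\,C_1(T+1)\ln n.
\end{equation}
Let $h^*=g^2s/(112n'\eps^2)$. Since $C_0g\alpha\le n'\le2C_0g\alpha$,
\[\frac1{448C_0^2\rho^2}\le\frac{h^*}{n'}\le1.\]
If $h^*\ge1$, take $h=\lfloor h^*\rfloor\ge h^*/2$. The first term on the right of \eqref{eq:main} is then at most $gs/14$, so $C_1(T+1)\ln n\ge gsh/(28n')$, which proves \eqref{eq:goal}. If $h^*<1$, then $g^2s<224C_0g\rho\sqrt s$. In that case $gs\le(g\sqrt s)^2=O(\rho^2)$, and \eqref{eq:goal} is trivial.
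\end{proof}

\section{Our Protocol}\label{sec:curve}

In \cite{DLF}, a user names each of its items in a message. Hiding a user with $s$ items then takes noise of scale about $\sqrt s$ in each of $d$ counts, and each unit of noise is a message. This is the source of $d^{1.5}$. Secret sharing would let a few messages carry a large noise value. However, a sparse user can afford to send shares only for its own items, so the number of shares per coordinate would leak just as before. We avoid this by sending the shares to locations that look uniformly random.

\subsection{Writing Along Curves}

We first build a way to add unit vectors in $\mathbb Z^B$. Let $\ell\ge\max\{C,\log B\}$ be an integer, and set
\[H=\lceil\ell^{3/\gamma}\rceil,\qquad\mu=\lfloor\log_HB\rfloor+1\le\ell,\qquad q=\ell\mu H.\]
Let $\mathcal P$ be the set of primes in $(q,2q]$ and $Q$ their product. By the prime number theorem, $Q\ge2^\ell$. For $p\in\mathcal P$, we call the points of $\mathbb F_p^\mu$ \emph{registers}. Since $p\le2\ell^2H\le H^{1+\gamma}$ and $H^\mu\le BH$,
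\begin{equation}\label{eq:N}
N:=\max_{p\in\mathcal P}p^\mu\le(BH)^{1+\gamma}.
\end{equation}

Identify $[B]$ with a subset of the grid $\{0,\dots,H-1\}^\mu\subseteq\mathbb F_p^\mu$. For $k\in[B]$, let $\chi_k$ be the polynomial over $\mathbb F_p$ of degree less than $H$ in each variable that equals $1$ at $k$ and $0$ on the rest of the grid. Define a surjective linear map from register contents $V=(V_z)_{z\in\mathbb F_p^\mu}$ to $\mathbb F_p^B$ by
\[\Phi_p(V)_k=\sum_zV_z\,\chi_k(z).\]
Let $\zeta_1,\dots,\zeta_q\in\mathbb F_p$ be the Lagrange coefficients with $\sum_{a=1}^q\zeta_a\phi(a)=\phi(0)$ for all univariate $\phi$ of degree less than $q$.

To \emph{send a packet} $(p,z,v)$ means to split $v\in\mathbb F_p$ into $t=2+5\lceil\log2q\rceil+3\ell$ random additive shares, and to send each share as a message labeled $(p,z)$. We use two operations, each carried out independently for every $p\in\mathcal P$.
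\begin{itemize}
\item $\mathrm{Write}(k)$, for $k\in[B]$. Draw $u_1,\dots,u_\ell$ uniformly from $\mathbb F_p^\mu$ and let $c(a)=k+\sum_{i=1}^\ell u_ia^i$. Send the packets $(p,c(a),\zeta_a)$ for $a=1,\dots,q$.
\item $\mathrm{Cover}(\nu,K)$, for $\nu\in\mathbb Z^B$ and an integer $K\ge0$. Draw $V$ uniformly from $\Phi_p^{-1}(\nu\bmod p)$ and send $(p,z,V_z)$ for every register $z$. Also send $2q^2N+qK$ packets of value $0$ to independent uniform registers.
\end{itemize}
Any $\ell$ of the points $c(1),\dots,c(q)$ are independent and uniform. This is enough for the zero packets to hide a curve.

\begin{lemma}\label{lm:plant}
Let $z_1,\dots,z_q$ be random elements of a set of size at most $N$, any $\ell$ of which are independent and uniform. Add $M\ge2q^2N$ independent uniform elements. The resulting multiset is within total variation distance $2^{-\ell/2}$ of a multiset of $M+q$ independent uniform elements.
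\end{lemma}

\begin{proof}
List the elements in random order. The list has density $\mathcal L(y)=\E_\pi\phi(y_\pi)$ with respect to the uniform law, where $\phi$ is the density of $(z_1,\dots,z_q)$ and $\pi:[q]\to[M+q]$ is a random injection. So $\E_y\mathcal L(y)^2=\E_{\pi,\pi'}\E_y[\phi(y_\pi)\phi(y_{\pi'})]$ for uniform $y$ and independent $\pi,\pi'$.

Suppose that the images of $\pi$ and $\pi'$ share $j$ positions. Integrating out the other positions leaves the expected product of two $j$-dimensional marginal densities. This equals $1$ if $j\le\ell$, and is always at most $N^j$. The images share at least $j$ positions with probability at most $\binom qj(q/M)^j\le(q^2/M)^j$. Hence
\[\E_y\mathcal L(y)^2-1\le\sum_{j>\ell}(q^2N/M)^j\le2^{-\ell},\]
and the claim follows by Cauchy--Schwarz.
\end{proof}

\begin{lemma}\label{lm:agg}
Run $\mathrm{Write}(k_1),\dots,\mathrm{Write}(k_w)$ and $\mathrm{Cover}(\nu_1,K_1),\dots,\mathrm{Cover}(\nu_\Lambda,K_\Lambda)$ with independent coins, where $\Lambda\ge1$. Suppose that they send at most $2^{\ell/4}$ packets. Let $Y=\sum_ie_{k_i}+\sum_i\nu_i$ and $\Cnt=w+\sum_iK_i$, where $e_k$ is the $k$th unit vector. Then the multiset of messages
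\begin{enumerate}
\item determines $Y\bmod Q$;
\item is within total variation distance $2^{1-\ell/4}$ of a law that depends only on $(\Lambda,Y,\Cnt)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a curve $c$ with $c(0)=k$, the polynomial $\chi_{k'}\circ c$ has degree at most $\ell\mu(H-1)<q$. So $\sum_a\zeta_a\chi_{k'}(c(a))=\chi_{k'}(k)$, which means that $\Phi_p$ maps the contribution of $\mathrm{Write}(k)$ to $e_k$. By linearity, $\Phi_p$ maps the vector of register sums to $Y\bmod p$. The Chinese remainder theorem gives the first claim.

For the second, condition on the packets and apply Lemma~\ref{lm:ikos} with $\sigma=\ell$ to each register. Every register receives a packet, so there are at most $2^{\ell/4}$ registers. Up to distance $2^{-3\ell/4}$, the messages can thus be generated from the sum and the number of the packets in each register.

Because of the vector $V$ in the first $\mathrm{Cover}$, the register sums for $p$ are uniform in $\Phi_p^{-1}(Y\bmod p)$. They are independent across primes and independent of all the packet numbers. The packet numbers for $p$ are $\Lambda$ plus the histogram of $w$ curves and of $2q^2N\Lambda+q\sum_iK_i$ uniform points. Using Lemma~\ref{lm:plant}, replace the curves one at a time by $q$ uniform points each. Over all primes this costs at most $2^{\ell/4}2^{-\ell/2}$. What remains is the histogram of $2q^2N\Lambda+q\,\Cnt$ uniform points.
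\end{proof}

\subsection{Sketching and Noise}

Class $j$ holds at most $n2^j$ items and tolerates error $2^{j/2}$, so it can be hashed into about $n2^{j/2}$ buckets. Let $\beta\in[\delta,1/3]$, and let $R=O(\log(d/\beta))$ be the least odd integer with $d(J+1)e^{-R/4}\le\beta/2$. For $0\le j\le J$, put $w_j=\min\{d,\lceil n2^{j/2}\rceil\}$. For $r\in[R]$, let $h_{j,r}:[d]\to[w_j]$ be the identity if $w_j=d$. Otherwise draw it independently, using public coins, from a family in which any two points collide with probability at most $1/w_j$.

The sketch has $B=R\sum_jw_j=\tilde O(B^*)$ coordinates, indexed by a class, a row $r$ and a bucket. Set
\[b_j=\frac{C\sqrt{R2^j\ln(1/\delta)}}{\eps},\qquad\Lambda_0=\min\{n,C\ln(1/\delta)\},\qquad K_0=\Big\lceil\frac{2B}{\eps}\ln\frac C\delta\Big\rceil.\]
Finally let $\ell=\lceil C_\gamma\log(nd/(\eps\delta))\rceil$, where $C_\gamma$ is large in terms of $C$ and $\gamma$. Algorithms~\ref{alg:rand} and~\ref{alg:ana} give the protocol, which we call $\mathrm{CurveSum}$.

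\begin{algorithm}[ht]
\LinesNumbered
\KwIn{$x_i\in\mathcal X_S$}
\If{$x_i$ is in a class $j\le J$}{
  Run $\mathrm{Write}$ once for each element of the set $\{(j,r,h_{j,r}(k)):r\in[R],\ x_i^k=1\}$\;
}
Become a \emph{dealer} with probability $\Lambda_0/n$\;
\If{a dealer}{
  Draw $\nu\in\mathbb Z^B$ with independent entries, where an entry of class $j$ is the difference of two independent $\mathrm{NB}(2/\Lambda_0,b_j)$ variables\;
  Let $K$ be $K_0$ plus discrete Laplace noise of scale $2B/\eps$, clamped to $[0,2K_0]$\;
  Run $\mathrm{Cover}(\nu,K)$\;
}
\caption{Randomizer of $\mathrm{CurveSum}$.}\label{alg:rand}
\end{algorithm}

\begin{algorithm}[ht]
\LinesNumbered
Recover $Y\bmod Q$ by Lemma~\ref{lm:agg}, and let $\tilde Y$ be its representative in $(-Q/2,Q/2)^B$\;
\For{$j\gets0,\dots,J$ and $k\in[d]$}{
  $\tilde f^j_k\gets$ the median over $r\in[R]$ of $\tilde Y_{j,r,h_{j,r}(k)}$\;
}
\Return the estimate of Lemma~\ref{lm:part} with $\Delta=16+128b_0$\;
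\caption{Analyzer of $\mathrm{CurveSum}$.}\label{alg:ana}
\end{algorithm}

\begin{theorem}\label{th:curve}
For any constant $\gamma\in(0,1]$ and any $\beta\in[\delta,1/3]$, $\mathrm{CurveSum}$ has the following properties on every $D\in\mathcal X_S^n$:
\begin{enumerate}
\item It is $(\eps,\delta)$-DP for every value of the public coins;
\item With probability at least $1-\beta$, its $\ell_\infty$ error is
\[O\Big(\Max(D)\sqrt{\log(d/\beta)\log(1/\delta)}\,/\eps\Big);\]
\item User $i$ sends $\tilde O\big(\|x_i\|_1+((B^*)^{1+\gamma}+B^*/\eps)/n\big)$ messages in expectation, each of $O(\log d+\log\ell)$ bits.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:N}, the number of packets is always at most $(nd/(\eps\delta))^{O(1)}\ell^{O(1/\gamma)}$. For large $C_\gamma$ this is at most $2^{\ell/4}$, so Lemma~\ref{lm:agg} applies. The set of dealers is independent of the data. By a Chernoff bound, its size $\Lambda$ lies in $[\Lambda_0/2,2\Lambda_0]$ except with probability $\delta/10$. Condition on such a set. The entries of $Y$ then have independent noise. In class $j$, this noise is the difference of two independent $\mathrm{NB}(2\Lambda/\Lambda_0,b_j)$ variables, whose shape lies in $[1,4]$.

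For privacy, fix the hash functions. Since the shape is at least $1$, each entry of class $j$ contains an independent discrete Laplace summand of scale $b_j$. Replacing a vector of class $j$ by zero changes at most $R2^j$ entries, each by one. By Lemma~\ref{lm:dp}(1), the two versions of $Y$ are $(\eps/4,\delta/10)$-close. An arbitrary replacement takes two such steps, so $Y$ is $(\eps/2,\delta/4)$-DP.

The number of writes has sensitivity at most $B$, and the first dealer's $K$ is clamped with probability at most $2\delta/C$. By Lemma~\ref{lm:dp}(2), $\Cnt$ is $(\eps/2,\delta/4)$-DP. Its noise is independent of that of $Y$, so $(\Lambda,Y,\Cnt)$ is $(\eps,\delta/2)$-DP. Lemmas~\ref{lm:agg} and~\ref{lm:dp}(2) transfer this to the messages at a cost of $(1+e)2^{1-\ell/4}\le\delta/4$. Removing the conditioning costs another $\delta/10$.

For utility, fix $j$ and $k$. The entry $Y_{j,r,h_{j,r}(k)}$ is $f^j_k$ plus a nonnegative collision term plus noise. The collision term is zero if $w_j=d$, and otherwise has mean at most $n2^j/w_j\le2^{j/2}$. The noise has mean absolute value at most $8b_j$. Call row $r$ \emph{good} if the collision term is at most $16\cdot2^{j/2}$ and the noise is at most $128b_j$ in absolute value. By Markov's inequality, each row is good with probability at least $7/8$, independently of the others.

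In a good row the entry has absolute value at most $n+128b_J<Q/2$. It is therefore decoded exactly, and is within $2^{j/2}\Delta$ of $f^j_k$. By Hoeffding's inequality, most rows are good except with probability $e^{-R/4}$. A union bound over $j$ and $k$ and Lemma~\ref{lm:part} give the error bound, with failure probability at most $\beta/2+\delta/10\le\beta$.

For communication, user $i$ performs at most $R\|x_i\|_1$ writes of $|\mathcal P|qt=\tilde O(1)$ messages each. With probability $\Lambda_0/n=\tilde O(1/n)$ it also runs $\mathrm{Cover}$, which sends $\tilde O(N+K_0)=\tilde O(B^{1+\gamma}+B/\eps)$ messages. A message consists of a prime, a register and a field element.
\end{proof}

\noindent\textbf{Remark:} For constant $\eps$, Theorems~\ref{th:lower} and~\ref{th:curve} compare $\mathrm{CurveSum}$ with every one-round protocol of ratio $\tilde O(1)$, dataset by dataset. Whenever $\sum_i\|x_i\|_1\le B^*$, its value of $T(D)+1$ is within a factor $\tilde O((B^*)^\gamma)$ of that of any such protocol, even one designed for $D$.

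\section{Trading Accuracy for Traffic}\label{sec:sign}

When $S=d\ge\eps^2n^2/\rho^2$, Theorem~\ref{th:lower} reads $T(D)+1=\Omega(\eps^2n^2/(\rho^4\log n))$. We now match this bound. Each user with data sends $m$ weak reports, and about $m^2/\eps^2$ uninformative reports serve as cover.

Let $m\in[n]$, and set
\[\ell=\lceil C\log(nd/(\eps\delta))\rceil,\qquad A_j=\sqrt{8\ell2^j},\qquad\eta=\frac{\eps}{C\sqrt{m\ell}},\qquad\lambda=\frac{6\ell}{\eta^2}.\]
A message is a tuple $(j,r,\sigma,b)$ with a class $0\le j\le J$, a \emph{lane} $r\in[m]$, a vector $\sigma\in\{\pm1\}^d$ and a sign $b$. The vector $\sigma$ is drawn afresh for each message, with uniform and $2\ell$-wise independent entries, and is described by $\tilde O(1)$ bits. The protocol $\mathrm{SignSum}$ has three parts.
\begin{enumerate}
\item A user in a class $j\le J$ sends one message in each lane of that class. It chooses $b$ so that $\E[b\mid\sigma]$ equals $\langle\sigma,x_i\rangle/A_j$, clamped to $[-1,1]$.
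\item Every user sends $\mathrm{Poisson}(\lambda/n)$ cover messages in each lane of each class, with $b$ uniform.
\item The analyzer sets $\tilde f^j=(A_j/m)\sum b\sigma$, summing over the messages of class $j$. It applies Lemma~\ref{lm:part} with $\Delta=1+4\ell\sqrt{(n+2\lambda)/m}$.
\end{enumerate}

\begin{theorem}\label{th:sign}
For any $m\in[n]$, $\mathrm{SignSum}$ has the following properties on every $D\in\mathcal X_S^n$:
\begin{enumerate}
\item It is $(\eps,\delta)$-DP;
\item With probability at least $1-\delta$, its $\ell_\infty$ error is $\tilde O\big(\Max(D)(\sqrt{n/m}+1/\eps)\big)$;
\item User $i$ sends at most $m\cdot\mathbf I(x_i\ne0)+\tilde O(m^2/(\eps^2n))$ messages in expectation, each of $\tilde O(1)$ bits.
\end{enumerate}
\end{theorem}

\begin{proof}
For privacy, consider one lane. Its cover is a Poisson process with $\lambda$ points on average. A real message has a density $\phi\in[0,2]$ with respect to the law of a cover message. At a multiset $Z$, the likelihood ratio of cover plus one real message to cover alone is $\mathcal L(Z)=\lambda^{-1}\sum_{y\in Z}\phi(y)$. Under cover alone, $\lambda\mathcal L/2$ is compound Poisson with jumps in $[0,1]$ and mean $\lambda/2$. By a Chernoff bound, $|\mathcal L-1|\le\eta$ except with probability $2e^{-\lambda\eta^2/6}=2e^{-\ell}$. Adding the real message changes $\mathcal L$ by at most $2/\lambda\le\eta$. So under both laws $|\ln\mathcal L|\le3\eta$ except with probability $2e^{-\ell}$, and the laws are $(3\eta,2e^{-\ell})$-close.

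Compose over the $m$ lanes by Lemma~\ref{lm:dp}(1) with $\delta'=e^{-\ell}$. Adding the other messages is post-processing. Thus replacing one vector by zero gives $(\eps/2,\delta/3)$-close views, and two such steps give $(\eps,\delta)$-DP.

For utility, $2\ell$-wise independence gives $\E\langle\sigma,x\rangle^{2\ell}\le(2\ell\|x\|_2^2)^\ell$, so clamping occurs with probability at most $4^{-\ell}$. As $\E[\langle\sigma,x\rangle\sigma]=x$, a real message satisfies $\|\E[A_jb\sigma]-x\|_\infty\le d4^{-\ell}\le1/n$. Cover messages have mean zero, so $\tilde f^j$ has bias at most $1$ in each coordinate. Class $j$ has at most $m(n+2\lambda)$ messages, except with probability $e^{-m\lambda/3}\le e^{-\ell}$. Conditioned on any such number, Hoeffding's inequality bounds the deviation of a coordinate by
\[(A_j/m)\sqrt{2\ell m(n+2\lambda)}=2^{j/2}(\Delta-1),\]
except with probability $2e^{-\ell}$. Take a union bound over classes and coordinates and apply Lemma~\ref{lm:part}, noting that $\Delta=O(\ell\sqrt{n/m}+\ell^2/\eps)$.

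For communication, each user sends $(J+1)m\lambda/n$ cover messages on average.
\end{proof}

For $1\le\rho\le\eps\sqrt n$, take $m=\lceil\eps^2n/\rho^2\rceil$. The ratio is then $\tilde O(\rho)$ and $T(\mathbf 0)=\tilde O(\eps^2n^2/\rho^4)$. This matches Theorem~\ref{th:lower} in $n$, $\eps$ and $\rho$ whenever $S=d\ge\eps^2n^2/\rho^2$.

\section{What a Second Round Saves}\label{sec:two}

If the analyzer may broadcast a clipping threshold, users need cover only for the sparsity that actually occurs. This is the usual two-round form of clipping discussed in \cite{DLF}.

\begin{corollary}\label{cor:two}
For constant $\eps$ and $\gamma$, there is a two-round $(\eps,\delta)$-DP protocol with error $\tilde O(\Max(D))$ with probability at least $1-\delta$, in which user $i$ sends $\tilde O\big(\|x_i\|_1+(1+n\Max(D))^{1+\gamma}/n\big)$ messages in expectation.
\end{corollary}

\begin{proof}
Both rounds run $\mathrm{CurveSum}$ with privacy parameters $(\eps/2,\delta')$ and $\beta=\delta'$, where $\delta'=\min\{\delta/2,n^{-4}\}$. Privacy follows by composition. In round one, a user in a class $j\le J$ submits the unit vector for $j$ in dimension $J+1$, and the others submit zero. This estimates all class sizes within a known $\Gamma=\tilde O(1)$, using $\tilde O(\mathbf I(x_i\ne0)+1/n)$ messages from user $i$. If no estimate exceeds $\Gamma$, the analyzer stops and outputs zero. Otherwise it broadcasts $\tau=\min\{S,2^j\}$ for the largest $j$ whose estimate exceeds $\Gamma$. In round two, vectors with more than $\tau$ ones are replaced by zero, and $\tau$ is used as the sparsity bound.

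Suppose that round one is accurate. If $D=\mathbf 0$, the protocol stops with the exact answer. Otherwise any broadcast $\tau$ is at most $2\Max(D)^2$, and each omitted class up to $J$ has at most $2\Gamma$ users. The classes above $J$ contribute at most $\Max(D)$, as in Lemma~\ref{lm:part}. So the omitted vectors cause error $\tilde O(\Max(D))$, and Theorem~\ref{th:curve} bounds the remaining error and the communication. A failure in round one adds at most $n^{-4}\cdot\tilde O(n^{2+2\gamma})=\tilde O(1)$ to the expected total cover traffic.
\end{proof}

For example, let $S=d=n^2$. If every user holds $\tilde O(1)$ items, two rounds use $\tilde O(n^{1+\gamma})$ messages in total, and on $\mathbf 0$ they use $\tilde O(1)$. By Theorem~\ref{th:lower}, one round needs $\tilde\Omega(n^2)$ in both cases.

\section{Conclusion}

In one round of shuffling, the error of sparse vector aggregation can adapt to the dataset, but the traffic cannot fall below about $\min\{d,n\sqrt S,n^2\}$ messages on any dataset. Roughly this much cover also suffices. Our bounds are asymptotic: $\mathrm{CurveSum}$ has large logarithmic factors and concentrates the cover on a few random users, and we do not claim that it is practical. Two questions remain. The first is whether, for $d<n^2$, user $i$ can send just $\|x_i\|_1+\tilde O(1+d/n)$ messages. The second is the exact dependence on a polynomially large ratio $\rho$ when $d<\eps^2n^2/\rho^2$.

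\begin{thebibliography}{BBGN19b}
\small
\bibitem[AFK+25]{AFK} H.~Asi, V.~Feldman, H.~Keller, G.~N.~Rothblum, and K.~Talwar. PREAMBLE: Private and efficient aggregation via block sparse vectors. In \emph{NeurIPS}, 2025.
\bibitem[AFN+24]{AFN} H.~Asi, V.~Feldman, J.~Nelson, H.~L.~Nguyen, K.~Talwar, and S.~Zhou. Private vector mean estimation in the shuffle model: Optimal rates require many messages. arXiv:2404.10201, 2024.
\bibitem[ALPC19]{ALPC} E.~Aras, K.-Y.~Lee, A.~Pananjady, and T.~A.~Courtade. A family of Bayesian Cram\'er--Rao bounds, and inequalities for log-concave priors. In \emph{ISIT}, 2019.
\bibitem[BBGN19a]{BBGNa} B.~Balle, J.~Bell, A.~Gasc\'on, and K.~Nissim. The privacy blanket of the shuffle model. In \emph{CRYPTO}, 2019.
\bibitem[BBGN19b]{BBGNb} B.~Balle, J.~Bell, A.~Gasc\'on, and K.~Nissim. Differentially private summation with multi-message shuffling. arXiv:1906.09116, 2019.
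\bibitem[BEGI25]{BEGI} N.~Bitansky, S.~Erabelli, R.~Garg, and Y.~Ishai. Shuffling is universal: Statistical additive randomized encodings for all functions. IACR ePrint 2025/1442.
\bibitem[BEM+17]{BEM} A.~Bittau et al. Prochlo: Strong privacy for analytics in the crowd. In \emph{SOSP}, 2017.
\bibitem[BF90]{BF} D.~Beaver and J.~Feigenbaum. Hiding instances in multioracle queries. In \emph{STACS}, 1990.
\bibitem[BHNS20]{BHNS} A.~Beimel, I.~Haitner, K.~Nissim, and U.~Stemmer. On the round complexity of the shuffle model. In \emph{TCC}, 2020.
\bibitem[BUV14]{BUV} M.~Bun, J.~Ullman, and S.~Vadhan. Fingerprinting codes and the price of approximate differential privacy. In \emph{STOC}, 2014.
\bibitem[CCV24]{CCV} T.~T.~Cai, A.~Chakraborty, and L.~Vuursteen. Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints. Preprint, 2024.
\bibitem[CGKM21]{CGKM} L.~Chen, B.~Ghazi, R.~Kumar, and P.~Manurangsi. On distributed differential privacy and counting distinct elements. In \emph{ITCS}, 2021.
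\bibitem[CM05]{CM} G.~Cormode and S.~Muthukrishnan. An improved data stream summary: The count-min sketch and its applications. \emph{J. Algorithms}, 55(1), 2005.
\bibitem[CSOK23]{CSOK} W.-N.~Chen, D.~Song, A.~\"Ozg\"ur, and P.~Kairouz. Privacy amplification via compression: Achieving the optimal privacy-accuracy-communication trade-off in distributed mean estimation. In \emph{NeurIPS}, 2023.
\bibitem[CSU+19]{CSU} A.~Cheu, A.~Smith, J.~Ullman, D.~Zeber, and M.~Zhilyaev. Distributed differential privacy via shuffling. In \emph{EUROCRYPT}, 2019.
\bibitem[CWZ23]{CWZ} T.~T.~Cai, Y.~Wang, and L.~Zhang. Score attack: A lower bound technique for optimal differentially private learning. Preprint, 2023.
\bibitem[DLF+24]{DLF} W.~Dong, Q.~Luo, G.~Fanti, E.~Shi, and K.~Yi. Almost instance-optimal clipping for summation problems in the shuffle model of differential privacy. arXiv:2403.10116, 2024.
\bibitem[DR14]{DR} C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy. \emph{Found. Trends Theor. Comput. Sci.}, 9(3--4), 2014.
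\bibitem[EFM+19]{EFM} \'U.~Erlingsson, V.~Feldman, I.~Mironov, A.~Raghunathan, K.~Talwar, and A.~Thakurta. Amplification by shuffling: From local to central differential privacy via anonymity. In \emph{SODA}, 2019.
\bibitem[GIK+24]{GIK} A.~Gasc\'on, Y.~Ishai, M.~Kelkar, B.~Li, Y.~Ma, and M.~Raykova. Computationally secure aggregation and private information retrieval in the shuffle model. IACR ePrint 2024/870.
\bibitem[GKM+21]{GKM} B.~Ghazi, R.~Kumar, P.~Manurangsi, R.~Pagh, and A.~Sinha. Differentially private aggregation in the shuffle model: Almost central accuracy in almost a single message. In \emph{ICML}, 2021.
\bibitem[Gro75]{Gro} L.~Gross. Logarithmic Sobolev inequalities. \emph{Amer. J. Math.}, 97(4), 1975.
\bibitem[IKLM24]{IKLM} Y.~Ishai, M.~Kelkar, D.~Lee, and Y.~Ma. Information-theoretic single-server PIR in the shuffle model. In \emph{ITC}, 2024.
\bibitem[IKOS06]{IKOS} Y.~Ishai, E.~Kushilevitz, R.~Ostrovsky, and A.~Sahai. Cryptography from anonymity. In \emph{FOCS}, 2006.
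\bibitem[LWY22]{LWY} Q.~Luo, Y.~Wang, and K.~Yi. Frequency estimation in the shuffle model with almost a single message. In \emph{CCS}, 2022.
\bibitem[SCR+11]{SCR} E.~Shi, T.-H.~H.~Chan, E.~Rieffel, R.~Chow, and D.~Song. Privacy-preserving aggregation of time-series data. In \emph{NDSS}, 2011.
\bibitem[YF26]{YF} F.~Ye and Y.~Fan. Optimal communication for distributed sparse histogram aggregation. arXiv:2611.04285, 2026.
\bibitem[ZWC+22]{ZWC} M.~Zhou, T.~Wang, T.-H.~H.~Chan, G.~Fanti, and E.~Shi. Locally differentially private sparse vector aggregation. In \emph{IEEE S\&P}, 2022.
\end{thebibliography}

\end{document}
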